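\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Kh}{\widehat K}
\newcommand{\Qh}{\widehat Q}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title[From Shared Markets to Tipped Cores]{From Shared Markets to Tipped Cores:\\ Platform Competition with Fixed Usage and Arbitrarily Strong Network Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models of differentiated price competition in social networks usually bound network effects so that the market cannot tip. We remove that bound. Consumers with linear-quadratic utility divide a fixed total usage between a gatekeeper and any number of identical, weakly inferior rivals. Platforms are partially interoperable and set personalized prices, and consumers coordinate on a potential maximizer. For every connected undirected network and every strength of network effects, we construct an explicit pure-strategy equilibrium from two capped Katz--Bonacich centralities. In duopoly its allocation is the only pure equilibrium allocation, up to relabeling and one knife-edge case. Between sharing and complete tipping lies a regime in which one platform captures a core of the network and the remaining consumers multihome. We obtain the exact degree of interoperability at which a single rival can enter. With elastic usage, the complete-tipping threshold of the symmetric duopoly remains exact, and the duopoly characterization holds in the limit of close substitutes.

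\medskip\noindent
\textit{JEL Classifications:} D43; D85; L13; L14; L41.

\noindent
\textit{Keywords:} Social networks; tipping; interoperability; competitive pricing; potential games; limit pricing.
\end{abstract}

\maketitle

\section{Introduction}

Article 7 of the European Union's Digital Markets Act obliges the largest messaging services to open their networks to rivals. The rule was written for markets that have already tipped. The competing services are close substitutes, and one of them dominates because each user's contacts are on it. To evaluate such a rule, one needs a theory of prices that applies before the market is opened as well as after.

Li, Sun, Song and Wu (2026), henceforth LSSW, study two symmetric platforms that set personalized prices on a social network $G$. They find that central consumers receive discounts when interoperability $\theta$ is below substitutability $\beta$, and pay premia when it is above. Their analysis requires
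\begin{equation}\label{eq:stab}
\delta(1-\theta)\rho<1-\beta ,
\end{equation}
where $\delta$ is the strength of network effects and $\rho$ is the spectral radius of $G$. This condition rules out tipping driven by network effects. For any given network, $\delta>0$ and $\theta<1$, it fails once the services are close enough substitutes.

This paper asks what happens when \eqref{eq:stab} fails. The consumption game can then have several equilibria, demand jumps, and profits are discontinuous in prices. A platform can subsidize any subset of consumers in order to start a cascade and charge the rest. It is not evident that a pure-strategy price equilibrium exists.

We keep the preferences of LSSW and allow a gatekeeper with a quality advantage to face any number of identical rivals. We make two assumptions in place of \eqref{eq:stab}. Each consumer's total usage is fixed, so that platforms compete over its division. Among the equilibria of the consumption game, consumers play one that maximizes the potential.

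The main result is an explicit equilibrium for every connected undirected network and all values of $\delta$, $\beta$ and $\theta$. In duopoly, every pure-strategy equilibrium has the same allocation, the same prices for multihoming consumers and the same profit for the rival, up to relabeling and one knife-edge case.

With identical platforms there are three regimes. When \eqref{eq:stab} holds, the market is shared equally. When network effects are very strong, one platform serves everyone at cost. In between, one platform captures a \emph{core} of the network, and all other consumers multihome. These multihomers pay exactly what the formula for stable markets prescribes, although their usage is now lopsided. In the equilibrium we construct, a core consumer is subsidized only for her neighbors outside the core, however central she is. The subsidies use up the whole gain from winning the core.

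The formula survives for the following reason. Suppose that the taste for variety of each core consumer is raised just enough to bring the market back to the boundary of stability. Core consumers use a single platform, so this change does not affect the equilibrium allocation or its payoffs. The modified market has a concave potential, and it suggests the prices. The work lies in showing that no cascade in the true market upsets them, and that no other allocation can be sustained.

The characterization answers questions about entry that a stable symmetric model cannot pose. In duopoly we find the exact level of interoperability above which the rival makes sales. Below that level, the gatekeeper's limit markup equals its quality advantage \emph{minus} the markup of a symmetric duopoly, so network position affects its prices with the opposite sign. Interoperability then weakly raises consumer surplus, although no cross-platform interaction takes place. A mandate that lets the rival in, but leaves it less than a third of every consumer's usage, lowers total welfare.

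Two results connect the analysis to the elastic usage of LSSW. The threshold for complete tipping is exact in their model. In addition, the fixed-usage duopoly is the limit of their model as the services become close substitutes, which is where \eqref{eq:stab} is most restrictive.

Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 contains the main theorems. Sections 5 and 6 treat entry and welfare, and Section 7 treats elastic usage. Proofs are in the Appendix.

\section{Related Literature}

Three lines of work are relevant.

The first concerns pricing in linear-quadratic network games (Ballester, Calv\'o-Armengol and Zenou, 2006). Candogan, Bimpikis and Ozdaglar (2012) and Bloch and Qu\'erou (2013) study monopoly. Chen, Zenou and Zhou (2018, 2022) study oligopoly, and LSSW add interoperability. These oligopoly results rest on a spectral bound, as the shared-market equilibrium of Armstrong (2006) rests on a bound on cross-group effects. The comparison of $\theta$ with $\beta$ that reappears below is due to LSSW.

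The second allows strong network effects. Grilo, Shy and Thisse (2001) consider one anonymous population. Caillaud and Jullien (2003) and Jullien (2011) analyze divide-and-conquer pricing under favorable expectations. Banerji and Dutta (2009), Aoyagi (2018) and Soeiro and Pinto (2023) ask when marginal-cost pricing, segmentation or positive profits can be sustained without horizontal differentiation. We borrow potential maximization as a selection rule for platform pricing from Chan (2021). We know of no earlier characterization of differentiated price competition on a general network that covers every strength of network effects.

The third studies compatibility, following Katz and Shapiro (1985). Ekmekci, White and Wu (2025) show that interoperability can reduce dominance, and Huang, Tan, Teh and Zhou (2026) compare configurations of interoperability among platforms. Their focus is the structure of the industry, whereas ours is which parts of a social network tip.

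Two of our tools are known in other settings. Linear fixed-point equations with caps appear in Eisenberg and Noe (2001), Belhaj, Bramoull\'e and Dero\"ian (2014), and Massai, Como and Fagnani (2019). Certifying the optimum of a nonconvex quadratic with nonpositive cross terms by a diagonal correction is familiar from semidefinite relaxation (Kim and Kojima, 2003).

\section{Model}

There are $L\ge2$ platforms and a set $N=\{1,\dots,n\}$ of consumers, $n\ge2$. The network $G=(g_{ij})$ is symmetric, nonnegative and connected, with zero diagonal. Consumer $i$ chooses quantities $x_i^k\ge0$ and obtains
\begin{align*}
u_i={}&\sum_k(a_i^k-p_i^k)x_i^k-\frac12\sum_k(x_i^k)^2-\frac\beta2\sum_{k\ne k'}x_i^kx_i^{k'}\\
&+\delta\sum_j g_{ij}\Big(\sum_kx_i^kx_j^k+\theta\sum_{k\ne k'}x_i^kx_j^{k'}\Big),
\end{align*}
where $\beta\in[0,1)$, $\theta\in[0,1]$ and $\delta>0$. For $L=2$ this is the utility function of LSSW.

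Platform $k$ has marginal costs $c^k$. It chooses markups $m^k=p^k-c^k\in\mathbb R^n$, of either sign, and earns $\Pi^k=m^k\cdot x^k$. Vector inequalities, minima and maxima are componentwise, and $y\gg0$ means that every entry of $y$ is positive.

\begin{assumption}[Gatekeeper]\label{ass:gate}
There are vectors $r$ and $v\ge0$ such that $a^1-c^1=r+v$ and $a^k-c^k=r$ for $k\ge2$.
\end{assumption}

The advantage $v$ may differ across consumers. The platforms are symmetric when $v=0$.

\begin{assumption}[Fixed usage]\label{ass:usage}
There is a vector $b\gg0$ such that consumer $i$ chooses subject to $\sum_kx_i^k=b_i$.
\end{assumption}

Both assumptions are maintained through Section 6. The vector $b$ is arbitrary, and two cases are of particular interest. If $L=2$ and $b=\mathbf 1$, demand is that of Armstrong's Hotelling model with $n$ groups, transport cost $1-\beta$ and cross-group benefits $\delta(1-\theta)g_{ij}$. If $\delta\rho<1$, $r\gg0$ and
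\begin{equation}\label{eq:KB}
b=(I-\delta G)^{-1}r ,
\end{equation}
each consumer uses as much as she would on a single platform with net value $r$. We call this case \emph{Katz--Bonacich usage}.

Define
\[
K=(1-\beta)I-\delta(1-\theta)G,\qquad Q(y)=y^\top Ky,\qquad \alpha=\frac{\delta(1-\theta)}{1-\beta}.
\]
Condition \eqref{eq:stab} says that $\alpha\rho<1$, or equivalently that $K$ is positive definite. We do not impose it.

Expanding $u_i$ under Assumption \ref{ass:usage} shows that the consumption game has the exact potential (Monderer and Shapley, 1996)
\begin{equation}\label{eq:pot}
P(x;m)=v\cdot x^1-\sum_km^k\cdot x^k-\frac12\sum_kQ(x^k).
\end{equation}
A \emph{response} to $m$ is a feasible allocation that maximizes $P(\cdot\,;m)$ globally. Every response is a Nash equilibrium among consumers. If $\alpha\rho<1$, the potential is strictly concave and its maximizer is the only Nash equilibrium. Otherwise potential maximization is a selection rule. In finite potential games it is the one produced in the long run by logit adjustment with small noise (Blume, 1993).

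Platforms set markups simultaneously, and consumers then move. An \emph{equilibrium} is a pure-strategy subgame-perfect equilibrium in which consumers play a response to every markup profile. Ties among responses may be broken in any way.

\begin{lemma}[Ties]\label{lem:ties}
Let $x$ be a response to $m$. Then $(m,x)$ is an equilibrium outcome if and only if, for every $k$, every $\tilde m^k$ and every response $\tilde x$ to $(\tilde m^k,m^{-k})$,
\[
\tilde m^k\cdot\tilde x^k\le m^k\cdot x^k .
\]
\end{lemma}

\section{Equilibrium Pricing}

For $q\ge0$, define the \emph{capped centrality} $\varphi(q)$ as the greatest element of
\begin{equation}\label{eq:feas}
\{y:\ 0\le y\le b,\ Ky\le q\}.
\end{equation}
It is found by a linear program, and it is the greatest solution of
\[
\varphi=\min\Big\{b,\ \frac{q}{1-\beta}+\alpha G\varphi\Big\}.
\]
Without the cap $b$, this is the equation of a Katz--Bonacich centrality. With the cap, it has a solution for every $\alpha$. Put
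\[
z=\varphi(0),\qquad C=\{i:z_i=b_i\},\qquad w=-Kz,\qquad \Kh=K+\operatorname{diag}(w_i/b_i),
\]
and let $\Qh(y)=y^\top\Kh y$. We call $C$ the \emph{core}.

\begin{lemma}[Capped centrality]\label{lem:cap}\leavevmode
\begin{enumerate}
\item The vector $\varphi(q)$ exists, and $(K\varphi(q))_i=q_i$ whenever $\varphi_i(q)<b_i$. It is nondecreasing in $q$, nonincreasing in $\theta$ and continuous in $b\gg0$. In particular, $w\ge0$, $w$ vanishes outside $C$, and $\Kh z=0$.
\item If $\alpha\rho<1$, then $z=0$ and $\Kh=K$ is positive definite.
\item If $\alpha\rho\ge1$, then $z\gg0$, $C\ne\emptyset$, and $\Kh$ is positive semidefinite with kernel spanned by $z$. If $\alpha\rho>1$, then $w\ne0$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Equilibrium at every strength of network effects]\label{thm:exist}
Under Assumptions \ref{ass:gate} and \ref{ass:usage}, let
\[
\ell=\varphi\Big(\frac{L-1}{2L-1}\,v\Big),\qquad y^*=\frac{b-\ell}{L}.
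\]
There is an equilibrium in which the gatekeeper sells $x^{1*}=y^*+\ell$, each rival $k\ge2$ sells $x^{k*}=y^*$, and markups are
\begin{equation}\label{eq:prices}
\boxed{\;m^{k*}=\frac{K(b-\ell)}{L-1}\quad(k\ge2),\qquad m^{1*}=v+\frac{K(b-\ell)}{L-1}-K(\ell-z).\;}
\end{equation}
\end{theorem}

The vector $\ell$ is the gatekeeper's lead over each rival. The vector $z$ is the lead that network effects sustain with no quality advantage. At the prices \eqref{eq:prices}, moving the block $z$ of usage to a rival leaves the potential unchanged, so platforms compete for this block as they would for a homogeneous good. They compete for the remaining usage as differentiated sellers.

In duopoly we call the gatekeeper $A$ and the rival $B$, and we write $x$ and $y$ for their sales. Starred profits refer to Theorem \ref{thm:exist}.

\begin{theorem}[Uniqueness in duopoly]\label{thm:unique}
Under Assumptions \ref{ass:gate} and \ref{ass:usage}, let $L=2$, and set aside the case in which both $v=0$ and $\alpha\rho=1$. In every equilibrium, after exchanging the platforms' names if necessary when $v=0$:
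\begin{enumerate}
\item quantities are those of Theorem \ref{thm:exist};
\item every consumer who uses both platforms is charged the markups \eqref{eq:prices};
\item $\Pi^B=\Pi^{B*}$ and $\Pi^A\le\Pi^{A*}$, with equality if $v=0$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:unique} presumes neither symmetric prices nor interior quantities. It rules out segmented equilibria, in which each platform holds some consumers exclusively, however weak the links between communities. It does not pin down the prices offered to consumers who buy nothing from the rival. As in asymmetric Bertrand competition, an offer that is not accepted can still constrain the winner. By (iii), no equilibrium gives either platform more than that of Theorem \ref{thm:exist}.

\begin{corollary}[Three regimes]\label{cor:regimes}
Let $v=0$ and $\bar\alpha=\max_i b_i/(Gb)_i$. In the equilibrium of Theorem \ref{thm:exist}, every platform earns $Q(b-z)/(L(L-1))$ and charges
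\begin{equation}\label{eq:max}
m_i^*=\frac1{L-1}\max\Big\{(Kb)_i,\ -\delta(1-\theta)\sum_{j\notin C}g_{ij}(b_j-z_j)\Big\}.
\end{equation}
The first term applies outside $C$ and the second applies in $C$. Moreover:
\begin{enumerate}
\item If $\alpha<1/\rho$, every consumer divides her usage equally.
\item If $1/\rho\le\alpha<\bar\alpha$, then $\emptyset\ne C\ne N$. Consumers in $C$ use only platform 1, and all others use every platform.
\item If $\alpha\ge\bar\alpha$, platform 1 serves the whole market at cost.
\end{enumerate}
The range in (ii) is nonempty unless $b$ is an eigenvector of $G$.
\end{corollary}

With Katz--Bonacich usage,
\begin{equation}\label{eq:Kb}
Kb=(1-\beta)r+(\theta-\beta)(b-r).
\end{equation}
The last term is the centrality discount or premium of LSSW. By \eqref{eq:max}, it governs the prices of all multihomers, whether or not the market is stable. In the core it is replaced by a subsidy for neighbors outside the core. The two thresholds also take a parallel form:
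\begin{align*}
\text{a core forms}&\iff \frac{\beta-\theta}{1-\delta\rho}\ge1-\theta,\\
\text{the market tips completely}&\iff(\beta-\theta)\min_i\frac{b_i}{r_i}\ge1-\theta .
\end{align*}
The spectral radius decides when tipping starts, and the least central consumer decides when it is complete. If all $r_i$ are equal, the two thresholds for $\alpha$ coincide only on regular networks.

\begin{example}[Star network]
Take two symmetric platforms and a star with eight leaves. Let $r_i=2$, $\delta=0.2$ and $\beta=0.9$, with Katz--Bonacich usage. The hub uses $130/17$ and each leaf uses $60/17$. The market tips completely for $\theta\le10/13\approx0.769$, and \eqref{eq:stab} holds only for $\theta>1-1/(2\sqrt8)\approx0.823$. As Table \ref{tab:star} shows, interoperability first creates the hub's discount, then erodes it, and finally turns it into a premium.
\end{example}

\begin{table}[ht]
\centering
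\caption{Equilibrium in the Star Network}\label{tab:star}
\begin{tabular}{lrrrrr}
\toprule
$\theta$&0.70&0.80&0.85&0.90&1.00\\
\midrule
Markup, hub&0&$-0.151$&$-0.082$&0.200&0.765\\
Markup, leaf&0&0.047&0.124&0.200&0.353\\
Share of $A$, hub&1&1&0.5&0.5&0.5\\
Share of $A$, leaf&1&0.933&0.5&0.5&0.5\\
\bottomrule
\end{tabular}
\end{table}

\section{Interoperability and Entry}

In this section and the next, $L=2$ and outcomes are those of Theorem \ref{thm:exist}. Let
\[
m^0=K(b-z),\qquad \Pi^0=\tfrac12Q(b-z)
\]
be the markup and the profit of each platform when $v=0$.

\begin{proposition}[Entry and limit pricing]\label{prop:entry}\leavevmode
\begin{enumerate}
\item The rival makes no sales if and only if $v\ge3Kb$, that is,
\[
\theta\le\theta^E:=1-\max_i\frac{(1-\beta)b_i-v_i/3}{\delta(Gb)_i}.
\]
\item In that case $m^{A*}=v-m^0$ and $\Pi^{A*}=v\cdot b-2\Pi^0$.
\item For every $v\ge0$, the rival's sales to each consumer are nondecreasing in $\theta$. Its profit is nondecreasing and convex in $\theta$.
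\end{enumerate}
\end{proposition}

Part (ii) reverses the pricing pattern of the symmetric market. With Katz--Bonacich usage and $\alpha\rho<1$, a gatekeeper that excludes its rival charges
\[
m^{A*}=v-(1-\beta)r-(\theta-\beta)(b-r).
\]
Other things equal, central consumers pay premia when $\theta<\beta$ and receive discounts when $\theta>\beta$. The gatekeeper sets each price so that the consumer is just unwilling to try the rival. When platforms are nearly closed, a well-connected consumer has the most to lose by trying it.

\section{Welfare and Distributional Effects}

Let $u_i^0$ be the utility of consumer $i$ when everyone buys only from $B$ at cost. It does not depend on $\theta$. We measure consumer surplus and total welfare by $CS=\sum_i(u_i-u_i^0)$ and $TW=CS+\Pi^A+\Pi^B$.

\begin{proposition}[Who gains from interoperability]\label{prop:welfare}\leavevmode
\begin{enumerate}
\item If $v=0$, then $CS=-\Pi^0-(1-\beta)\,x^*\cdot y^*$, which is nonincreasing in $\theta$.
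\item For $\theta\le\theta^E$, we have $CS=2\Pi^0$, which is nondecreasing in $\theta$, and $TW=v\cdot b$.
\item If $y^*\neq0$ and $y_i^*<b_i/3$ for every $i$, then $TW<v\cdot b$.
\item Suppose that initially $\alpha\ge\bar\alpha$. Raising $\theta$ to $1$ strictly benefits consumer $i$ if and only if the gatekeeper keeps more than the fraction $\sqrt3-1$ of her usage.
\end{enumerate}
\end{proposition}

Under exclusion, interoperability transfers to consumers exactly the joint profit that it would give two symmetric platforms. It improves the option that the gatekeeper must beat. Once the rival enters, interoperability also softens competition, and under a partial mandate some contacts are served less well than before. Part (iii) shows that small-scale entry costs more than the variety it brings, on every network. Part (iv) shows that market shares are a poor measure of a mandate's success: starting from a market tipped by network effects, the consumers who gain are those who mostly stay.

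These statements hold total usage fixed. They leave out any expansion of the market that interoperability may cause.

\section{Elastic Usage}

We now take $L=2$ and drop Assumption \ref{ass:usage}, so that consumers choose any $x,y\ge0$, as in LSSW. Let $r\gg0$ and $\delta\rho<1$, put $S=I-\delta G$ and $X=x+y$, and let $b$ be given by \eqref{eq:KB}. Up to a constant, the potential is
\begin{equation}\label{eq:elastic}
-\tfrac12(X-b)^\top S(X-b)+v\cdot x+x^\top Ky-m^A\cdot x-m^B\cdot y .
\end{equation}
Responses and equilibria are defined as before.

\begin{proposition}[Complete tipping with elastic usage]\label{prop:exact}
Let $v=0$ and $\theta<\beta$. An equilibrium in which one platform makes no sales exists if and only if $(\beta-\theta)b_i\ge(1-\theta)r_i$ for every $i$. In any such equilibrium the other platform sells $b$ at cost.
\end{proposition}

This is the threshold found in Section 4. For the remaining regimes we pass to a limit. Fix $G$, $r\gg0$, $v\ge0$ and $\alpha\ge0$. Consider a sequence of elastic markets with gatekeeper advantage $\epsilon v$ and
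\[
\epsilon=1-\beta\to0,\qquad \delta(1-\theta)=\alpha\epsilon,\qquad \delta\to\delta_0\in[0,1/\rho).
\]
The \emph{limit game} is the fixed-usage duopoly with $K=I-\alpha G$, advantage $v$ and usage $(I-\delta_0G)^{-1}r$. Stars refer to its equilibrium in Theorem \ref{thm:exist}.

\begin{proposition}[Close substitutes]\label{prop:limit}\leavevmode
\begin{enumerate}
\item There are markups $\epsilon(m^{k*}+o(1))$ such that, however ties are broken, quantities converge to $(x^*,y^*)$, profits are $\epsilon(\Pi^{k*}+o(1))$, and the supremum of the gains from deviating is $o(\epsilon)$.
\item Conversely, take markups $\epsilon m_\epsilon$ and response rules for which the supremum of the gains from deviating is $o(\epsilon)$. If $m_\epsilon$ and the quantities converge, their limit is an equilibrium outcome of the limit game.
\end{enumerate}
\end{proposition}

We do not establish that an exact pure equilibrium exists under partial tipping when usage is elastic and $\beta$ is held fixed. Uniqueness with three or more platforms also remains open.

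\appendix

\section{Proofs for the Model}

\subsection{Proof of Lemma \ref{lem:ties}}
If the inequality always holds, let consumers play $x$ at $m$ and any response elsewhere. Conversely, suppose that $\tilde m^k\cdot\tilde x^k>m^k\cdot x^k$. Let platform $k$ charge $(1-\eta)\tilde m^k$ with $0<\eta<1$, and let $x'$ be any response. Adding the optimality inequalities for $x'$ and $\tilde x$ gives $\tilde m^k\cdot x'^k\ge\tilde m^k\cdot\tilde x^k$. The platform therefore earns at least $(1-\eta)\tilde m^k\cdot\tilde x^k$, which exceeds $m^k\cdot x^k$ for small $\eta$. \qed

\section{Proofs for Equilibrium Pricing}

\subsection{Proof of Lemma \ref{lem:cap}}
(i) The set \eqref{eq:feas} is compact and contains $0$. It is closed under componentwise maxima, because the off-diagonal entries of $K$ are nonpositive. A point maximizing $\sum_iy_i$ is therefore its greatest element. If $\varphi_i<b_i$ and $(K\varphi)_i<q_i$, then $\varphi_i$ could be raised without violating any constraint.

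The set grows with $q$ and shrinks with $\theta$, which gives monotonicity. For continuity, let $\varphi'$ correspond to usage $b'$, where $b/\tau\le b'\le\tau b$ and $\tau\ge1$. Division by $\tau$ preserves $Ky\le q$, since $q\ge0$. Hence $\varphi/\tau\le\varphi'\le\tau\varphi$. Finally, $w_iz_i/b_i=w_i$ for all $i$, so $\Kh z=0$.

(ii) Let $\psi\gg0$ satisfy $G\psi=\rho\psi$. From $z\le\alpha Gz$ we get $\psi\cdot z\le\alpha\rho\,\psi\cdot z$, so $z=0$.

(iii) The largest multiple of $\psi$ below $b$ belongs to \eqref{eq:feas} with $q=0$. Hence $z\gg0$ and $C\ne\emptyset$. Since $\Kh z=0$,
\[
\Qh(h)=\delta(1-\theta)\sum_{i<j}g_{ij}z_iz_j\Big(\frac{h_i}{z_i}-\frac{h_j}{z_j}\Big)^2 .
\]
This gives semidefiniteness and, by connectedness, the kernel. If $w=0$, then $z$ is a positive eigenvector of $G$ with eigenvalue $1/\alpha$, so $\alpha\rho=1$. \qed

\subsection{Proof of Theorem \ref{thm:exist}}
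Let $\lambda=L/(L-1)$, so that $\ell=\varphi(v/(1+\lambda))$. We use two facts repeatedly. First, $Kq=\Kh q$ whenever $q$ vanishes on $C$. Second, if $h=h^+-h^-$ is the decomposition of $h$ into positive and negative parts, then $(h^-)^\top\Kh h^+\le0$, since the supports are disjoint. It follows that
\begin{equation}\label{eq:parts}
\Qh(h)\ge\Qh(h^-),\qquad (h^-)^\top\Kh h\le-\Qh(h^-)\le0 .
\end{equation}

\emph{Step 1: the markups.} Put $e=\ell-z$ and $\mu=v-(1+\lambda)Ke$. Since $z\le\ell\le b$, both $e$ and $y^*$ are nonnegative and vanish on $C$. For $i\in C$ this gives $(Ke)_i\le0$, and so $\mu_i\ge0$. For $i\notin C$ we have $\mu_i=v_i-(1+\lambda)(K\ell)_i\ge0$, with equality if $\ell_i<b_i$. Thus
\begin{equation}\label{eq:mu}
\mu\ge0,\qquad \mu_i>0\ \Longrightarrow\ x_i^{1*}=b_i .
\end{equation}
Let $\xi^1=y^*+e=x^{1*}-z$ and $\mu^1=\mu$. For $k\ge2$, let $\xi^k=y^*$ and $\mu^k=0$. Each $\xi^k$ is nonnegative and vanishes on $C$. By \eqref{eq:prices}, \eqref{eq:mu} and $\Kh z=0$,
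\begin{equation}\label{eq:mk}
m^{k*}=\lambda\Kh\xi^k+\mu^k,\qquad \Pi^{k*}=\lambda\Qh(\xi^k)+\mu^k\cdot b .
\end{equation}

\emph{Step 2: $x^*$ is a response.} On feasible allocations,
\[
P(x;m^*)=\text{const}+(Ke)\cdot x^1-\frac12\sum_kQ(x^k),\qquad Ke=\Kh\ell .
\]
Substitute $K=\Kh-\operatorname{diag}(w_i/b_i)$, use $\sum_kx^k=b$, and complete the square. This gives $P(x;m^*)=\text{const}-\Gamma(x)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(x)=\frac12\sum_k\Qh(x^k-x^{k*})+R(x),\qquad R(x)=\sum_{i\in C}\frac{w_i}{b_i}\sum_{k<k'}x_i^kx_i^{k'} .
\end{equation}
Both terms are nonnegative, and both vanish at $x^*$.

\emph{Step 3: two bounds on a deviation.} Let platform $k$ charge $m^{k*}+\Delta$, and let $x$ be any response. Then $x$ minimizes $\Gamma(x)+\Delta\cdot x^k$.

Define a reference allocation $\bar x$ as follows. If $k\ge2$, let $\bar x=x^*$. If $k=1$, obtain $\bar x$ from $x^*$ by moving $z$ from platform 1 to platform 2. In both cases $\bar x^k=\xi^k$ and $R(\bar x)=0$. Since $\Kh z=0$, we may replace $x^*$ by $\bar x$ in \eqref{eq:Gamma}. Put
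\[
h=x^k-\xi^k,\qquad s=\min\{x^k,\xi^k\}=\xi^k-h^-=x^k-h^+ .
\]
Both $s$ and $h^-$ lie between $0$ and $\xi^k$, so they vanish on $C$.

The first bound is global. Compare $x$ with the allocation that gives $s$ to platform $k$ and $\bar x^{k'}+h^-/(L-1)$ to each $k'\ne k$. That allocation is feasible and has $\Gamma=\frac\lambda2\Qh(h^-)$. Hence
\begin{equation}\label{eq:global}
\Delta\cdot h^+\le\frac\lambda2\Qh(h^-)-\Gamma(x).
\end{equation}
The vectors $x^{k'}-\bar x^{k'}$, $k'\ne k$, sum to $-h$. Convexity of $\Qh$ thus gives $\Gamma(x)\ge\frac\lambda2\Qh(h)$. By \eqref{eq:parts} and \eqref{eq:global}, $\Delta\cdot h^+\le0$.

The second bound is local. Let $q$ vanish on $C$. Suppose that, for small $\tau>0$, it is feasible to subtract $\tau q$ from $x^k$ and add $\tau q/(L-1)$ to the sales of every other platform. This move leaves $R$ unchanged, and the first-order condition at $\tau=0$ is
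\begin{equation}\label{eq:local}
\Delta\cdot q\le-\lambda\,q^\top\Kh h .
\end{equation}

\emph{Step 4: the deviation does not pay.} Since $0\le s\le x^k$, inequality \eqref{eq:local} applies to $q=s$. Therefore
\begin{align*}
(m^{k*}+\Delta)\cdot x^k
&=\lambda\Qh(\xi^k)+\lambda(\xi^k)^\top\Kh h+\mu^k\cdot x^k+\Delta\cdot s+\Delta\cdot h^+\\
&\le\lambda\Qh(\xi^k)+\mu^k\cdot b+\lambda(h^-)^\top\Kh h\ \le\ \Pi^{k*},
\end{align*}
by \eqref{eq:parts} and \eqref{eq:mk}. Lemma \ref{lem:ties} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:unique}}
Here $\lambda=2$, and we identify an allocation with the sales $x$ of platform $A$. Thus $\Gamma(x)=\Qh(x-x^*)+R(x)$. Let $(m^A,m^B,x)$ be an equilibrium outcome. Put
\[
\Delta^k=m^k-m^{k*},\qquad\Delta=\Delta^A-\Delta^B,\qquad d=x-x^* .
\]
Only the difference between the markups matters to consumers, so $x$ minimizes $\Gamma(x)+\Delta\cdot x$. Step 3 above therefore applies with $k=1$. We keep its notation, with $\xi=\xi^1=y^*+e$ and $h=d+z$.

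\emph{Quantities.} Either platform can restore the markup difference of Theorem \ref{thm:exist}, after which $x^*$ is a response. By Lemma \ref{lem:ties},
\begin{equation}\label{eq:restore}
m^A\cdot x\ge(m^A-\Delta)\cdot x^*,\qquad m^B\cdot y\ge(m^B+\Delta)\cdot y^* .
\end{equation}
We have $m^A-m^B=2\Kh e+\mu+\Delta$ and $\Kh d=\Kh h$. The total slack in \eqref{eq:restore} is therefore
\[
\sigma=2e^\top\Kh h+\mu\cdot d+\Delta\cdot(x-y^*)\ge0 .
\]

Write $x-y^*=h^++q$, where $q=s-y^*=e-h^-$. The vector $q$ vanishes on $C$. If $q_i>0$, then $x_i\ge s_i>0$. If $q_i<0$, then $s_i<y_i^*\le\xi_i$, so $x_i=s_i<b_i$. Hence $x-\tau q$ is feasible for small $\tau>0$, and \eqref{eq:local} applies. Together with \eqref{eq:global} and \eqref{eq:parts}, it gives
\begin{align*}
\sigma&\le\mu\cdot d+\Qh(h^-)-\Gamma(x)+2(h^-)^\top\Kh h\\
&\le\mu\cdot d-\Gamma(x)-\Qh(h^-).
\end{align*}
By \eqref{eq:mu}, $\mu\cdot d\le0$. It follows that $\sigma=0$, $\Gamma(x)=0$ and $\mu\cdot d=0$. In particular, $\Kh d=0$ and $R(x)=0$.

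If $\alpha\rho<1$, then $d=0$. Otherwise $d=-\tau z$ for some $\tau$, and $\mu\cdot z=v\cdot z-3z^\top\Kh e=v\cdot z$. If $v\ne0$, this is positive, so $\tau=0$. If $v=0$ and $\alpha\rho>1$, then $0=R(x)=\tau(1-\tau)\,w\cdot b$ with $w\cdot b>0$, so $\tau\in\{0,1\}$. In this case $\ell=z$, and $\tau=1$ means $x=y^*$, which is an exchange of names. This proves (i). From now on the platforms are named so that $x=x^*$.

\emph{Prices and profits.} Since $\sigma=0$, both inequalities in \eqref{eq:restore} are equalities. In particular,
\[
\Pi^B=(m^{B*}+\Delta^A)\cdot y^* .
\]
Let $q$ now be any vector that vanishes on $C$ and satisfies $0\le y^*+q\le b$. Suppose that $B$ charges $m^{B*}+\Delta^A-2\Kh q$. Consumers then minimize $\Qh(x'-x^*+q)+R(x')$ over $x'$, so $x^*-q$ is a response. It gives $B$ the profit
\[
\Pi^B+\Delta^A\cdot q-2\Qh(q).
\]
Apply Lemma \ref{lem:ties} to small multiples of the coordinate vectors, and recall that $y^*\le b/2$. We obtain $\Delta_i^A\le0$ for $i\notin C$, and $\Delta_i^A=0$ whenever $y_i^*>0$. For $q=0$, the allocation $x^*-z$ is also a response, and it gives $B$ the profit $\Pi^B+\Delta^A\cdot z$. Hence $\Delta^A\cdot z\le0$. It follows that
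\[
\Pi^B=\Pi^{B*},\qquad \Pi^A-\Pi^{A*}=\Delta^A\cdot\xi+\Delta^A\cdot z\le0 .
\]

If $y_i^*>0$, then $x_i^*$ is interior. Since $x^*$ minimizes both $\Gamma(x)$ and $\Gamma(x)+\Delta\cdot x$, we get $\Delta_i=0$, and hence $\Delta_i^B=0$. This proves (ii).

Finally, let $v=0$. If $A$ copies the markups of $B$, one response gives $A$ the sales $y^*$. Thus $\Pi^A\ge m^B\cdot y^*=\Pi^{B*}=\Pi^{A*}$. This proves (iii). \qed

\subsection{Proof of Corollary \ref{cor:regimes}}
When $v=0$ we have $\ell=z$ and $e=\mu=0$, so \eqref{eq:mk} gives the profits. The common markup satisfies
\[
(L-1)m_i^*=(Kb)_i+w_i=(1-\beta)(b_i-z_i)-\delta(1-\theta)\sum_{j\notin C}g_{ij}(b_j-z_j).
\]
Here $w_i\ge0$ vanishes outside $C$, and $b_i-z_i\ge0$ vanishes on $C$. This proves \eqref{eq:max}.

Next, $z=b$ if and only if $Kb\le0$, that is, $\alpha\ge\bar\alpha$. Parts (i)--(iii) now follow from Lemma \ref{lem:cap}. Multiplying $\bar\alpha Gb\ge b$ by the positive eigenvector $\psi$ gives $\bar\alpha\rho\ge1$, with equality only if $\bar\alpha Gb=b$. \qed

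\section{Proofs for Entry and Welfare}

\subsection{Proof of Proposition \ref{prop:entry}}
We have $y^*=0$ if and only if $\varphi(v/3)=b$, that is, $Kb\le v/3$. This is (i).

If $\ell=b$, then \eqref{eq:prices} gives $m^{A*}=v-m^0$. Since $m^0\cdot z=(b-z)^\top\Kh z=0$, we have $m^0\cdot b=Q(b-z)=2\Pi^0$. This is (ii).

For (iii), sales are monotone by Lemma \ref{lem:cap}. Define
\[
F(y)=y^\top K(b-y)-\tfrac13v\cdot y .
\]
By Step 2 of the proof of Theorem \ref{thm:exist}, $F(y)=\text{const}-\Gamma(x)+\frac13\mu\cdot x$, where $x=b-y$. By \eqref{eq:mu}, $y^*$ maximizes $F$ on $[0,b]$. Wherever $y_i^*>0$ we have $(K(b-2y^*))_i=v_i/3$, and so
\begin{equation}\label{eq:F}
F(y^*)=Q(y^*)=\tfrac12\Pi^{B*}.
\end{equation}
For each $y\in[0,b]$, $F(y)$ is affine in $\theta$ with slope $\delta y^\top G(b-y)\ge0$. The maximum of $F$ is therefore nondecreasing and convex in $\theta$. \qed

\subsection{Proof of Proposition \ref{prop:welfare}}
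Substituting $x+y=b$ into the utility function gives
\begin{equation}\label{eq:ui}
\begin{aligned}
u_i-u_i^0={}&(v_i-m_i^A)x_i-m_i^By_i+(1-\beta)x_iy_i\\
&-\delta(1-\theta)\sum_jg_{ij}(x_iy_j+y_ix_j).
\end{aligned}
\end{equation}
Hence $TW=v\cdot x+2x^\top Ky-(1-\beta)\,x\cdot y$. By \eqref{eq:F}, in equilibrium,
\begin{equation}\label{eq:TW}
TW=v\cdot b-\tfrac13v\cdot y^*+2Q(y^*)-(1-\beta)\,x^*\cdot y^* .
\end{equation}

(i) Set $v=0$ in \eqref{eq:TW} and subtract $2\Pi^0$. By Proposition \ref{prop:entry}(iii), $\Pi^0$ and $y^*$ are nondecreasing in $\theta$. So is $x^*\cdot y^*$, because $y^*\le b/2$.

(ii) Set $y^*=0$ in \eqref{eq:TW} and use Proposition \ref{prop:entry}(ii).

(iii) Since $Q(y^*)\le(1-\beta)\,y^*\cdot y^*$, equation \eqref{eq:TW} gives
\[
TW-v\cdot b\le(1-\beta)\sum_iy_i^*(3y_i^*-b_i)<0 .
\]

(iv) Initially $z=\ell=b$ and $m^{A*}=v$, so $u_i=u_i^0$. At $\theta=1$ we have $K=(1-\beta)I$ and $z=0$. Then $m^{B*}=2(1-\beta)y^*$ and $v-m^{A*}=(1-\beta)(x^*-3y^*)$. Equation \eqref{eq:ui} becomes
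\[
u_i-u_i^0=(1-\beta)\big[(x_i^*)^2-2b_i(b_i-x_i^*)\big].
\]
This is positive if and only if $x_i^*/b_i>\sqrt3-1$. \qed

\section{Proofs for Elastic Usage}

\subsection{Proof of Proposition \ref{prop:exact}}
We have $K=(1-\theta)S-(\beta-\theta)I$. For $x,y\ge0$ this gives
\[
x^\top Ky\le(1-\theta)\,x^\top Sy\le\tfrac14X^\top SX,
\]
so \eqref{eq:elastic} attains its maximum at all markups. By \eqref{eq:Kb}, the stated condition is $Kb\le0$.

Suppose that $Kb\le0$. Then $z=b$ and
\[
\Kh=(1-\theta)\big(S-\operatorname{diag}(r_i/b_i)\big),
\]
so $S-\Kh$ is positive semidefinite. By Lemma \ref{lem:cap}, for $x,y\ge0$,
\[
x^\top Ky\le x^\top\Kh y\le\tfrac14\Qh(X)=\tfrac14\Qh(X-b)\le\tfrac14(X-b)^\top S(X-b).
\]
At zero markups the potential \eqref{eq:elastic} is therefore at most $0$, and both $(b,0)$ and $(0,b)$ attain this value. If one platform deviates, the potential is at most minus its profit. Consumers can still attain $0$ by buying $b$ from the other platform. No response gives the deviator a positive profit, so zero markups with the allocation $(b,0)$ form an equilibrium.

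Conversely, take an equilibrium with allocation $(x,0)$. Then $m^A\cdot x\ge0$, because $A$ could price at cost. By strict concavity, $(x,0)$ is the only maximizer of the potential among allocations with $y=0$. If $B$ charges $\eta\mathbf 1$ with $\eta>0$, any sales are profitable. Hence $(x,0)$ must be a response for every $\eta>0$, and by continuity also for $\eta=0$.

Comparison with $(0,b)$ at $\eta=0$ gives
\[
-\tfrac12(x-b)^\top S(x-b)-m^A\cdot x\ge0,
\]
so $x=b$. The first-order conditions in $x$ and $y$ then give $m^A=0$ and $Kb\le0$. \qed

\subsection{Proof of Proposition \ref{prop:limit}}
Measure markups and profits in units of $\epsilon$. Let $S_\epsilon$ and $b_\epsilon$ refer to the market with index $\epsilon$, and let $K$ and $b$ refer to the limit game. The potential is
\[
-\tfrac12(X-b_\epsilon)^\top S_\epsilon(X-b_\epsilon)+\epsilon\big[v\cdot x+x^\top Ky-m^A\cdot x-m^B\cdot y\big].
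\]
For small $\epsilon$ the matrices $S_\epsilon$ are uniformly positive definite, and responses exist. We record two facts.

(a) A response with total $X$ is also a response in the fixed-usage game with usage $X$, because the first term depends only on $X$.

(b) Suppose that one platform's markups stay in a bounded set. Suppose also that the other platform has bounded markups or earns a nonnegative profit. Compare a response with the allocation that gives $b_\epsilon$ to the first platform and nothing to the other. This yields $|X-b_\epsilon|^2\le M\epsilon(1+|X|^2)$, for a constant $M$ that depends only on the bounds and the fixed data. Hence $X\to b$ uniformly.

By (a), (b) and continuity, when markups converge, every limit point of responses is a response in the limit game.

(i) Fix $\eta>0$, and let $m^A=m^{A*}-\eta\mathbf 1_C$ and $m^B=m^{B*}$. In the limit game, a response minimizes $\Gamma(x)-\eta\mathbf 1_C\cdot x$. The allocation $x^*$ minimizes both terms, so every response has $\Kh(x-x^*)=0$ and $x=x^*$ on $C$. By Lemma \ref{lem:cap}, $x^*$ is the only response. Quantities therefore converge to $(x^*,y^*)$, and profits converge to $\Pi^{k*}+O(\eta)$.

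Let $m^{k*}(X)$ and $\Pi^{k*}(X)$ be the markups and profits of Theorem \ref{thm:exist} for usage $X\gg0$. They are continuous in $X$ by Lemma \ref{lem:cap}. Suppose that platform $k$ deviates to $\tilde m$ and earns a nonnegative profit at a response with total $X$, and let $k'$ be the other platform. By (a), the same allocation is a response in the game with usage $X$ when $k'$ charges $m^{k'*}(X)$ and $k$ charges $\tilde m+m^{k'*}(X)-m^{k'}$. Theorem \ref{thm:exist} and Lemma \ref{lem:ties} give
\[
\tilde m\cdot x^k\le\Pi^{k*}(X)+|m^{k'*}(X)-m^{k'}|\,|X| .
\]
By (b), the right side is $\Pi^{k*}+O(\eta)+o(1)$, uniformly in $\tilde m$. Letting $\eta$ tend to zero sufficiently slowly with $\epsilon$ proves (i).

(ii) The limit allocation is a response to the limit markups. Fix a unilateral deviation, and pass to a subsequence along which the selected responses to it converge. Their limit is a response in the limit game, and it gives the deviator no gain. Selecting such a response after each unilateral deviation yields an equilibrium. \qed

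\end{document}
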